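# Dissipative Stabilization of Linear Input Delay Systems: A Short Proof via Orthogonal Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feng, Zhang and Wei gave strict matrix inequalities under which a linear system with a constant input delay, controlled by a dynamical state feedback, is dissipative and, without disturbances, exponentially stable. Their integral kernels solve a linear differential equation with constant coefficients, and their supply rate is quadratic and concave in the output. We give a short, self-contained proof under the same hypotheses. The history of the state is split into its projection onto the kernels and a remainder, and the remainder is retained. The dissipation balance then becomes an identity, from which both conclusions and an explicit decay rate follow. No Krasovskiĭ stability theorem, spectral argument, external integral inequality or Schur complement lemma is used.**

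## I. Introduction

It is classical [1], [2] that a stabilizable input delay system (IDS)

$$\dot x(t)=Ax(t)+Bu(t-r)\tag{1}$$

can be stabilized by feeding back a prediction of its state, and that a dynamical version of this controller can be implemented safely [3]. Feng, Zhang and Wei [4] embedded such controllers in a family of linear dynamical state feedbacks (LDSFs). Their main result [4, Th. 1] gives matrix inequalities that certify dissipativity and exponential stability of the closed-loop system (CLS).

Their proof follows the Krasovskiĭ functional (KF) method of A. Seuret and F. Gouaisbaut [5], as extended to more general kernels in [6]. It uses a Bessel-type inequality three times and a Schur complement once, and arrives at $\dot{\mathsf v}\le-\epsilon\|\chi(t)\|^2$ for the undisturbed state $\chi$. This bound involves only the present state, whereas the KF $\mathsf v$ depends on the whole history. Two further results are therefore invoked: a Krasovskiĭ theorem for Carathéodory solutions (see [7]), and spectral theory to pass from asymptotic to exponential stability. The concise proof of the related criterion [8, Th. 2], which has no disturbances or distributed delays, also ends by quoting a Krasovskiĭ theorem.

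Alternatively, exponential decay follows by integration if both $\mathsf v$ and $-\dot{\mathsf v}$ are compared with an $\mathcal L^2$ energy. This idea appears in [9] for delay systems and in [10], [11] for ODEs coupled with transport or string equations. The argument closest to ours is that of M. Barreau *et al.* [11, Sec. IV-C]. It has no supply rate and assumes that the matrix in the finite-dimensional part of the functional is positive definite, which [4] does not require. It establishes three separate estimates, the last by applying Bessel's inequality with a perturbed weight.

In this note we take the KF from [4] and the energy comparison from [9]–[11], and carry out the comparison in orthogonal coordinates: the projection of the history onto the kernels, and the remainder. In these coordinates, the two bounds on $\mathsf v$ come from a single observation. The dissipation balance is an exact sum of two negative forms, so no weight has to be perturbed, and one inequality gives both conclusions. The remainder itself is familiar from the usual proof of Bessel's inequality, and the projection error has been used to model delay systems in [12]. Our contribution is the shorter argument, not a new functional or a new stability principle.

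Section II describes the CLS, and Section III states the theorem. Section IV explains a sign correction needed in one version of [4], and Section V concludes. The entire proof is in the Appendix.

**Notation:** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, and $\mathsf{Sy}(X)=X+X^\top$. The symbols $\oplus$, $\otimes$ and $\mathrm{col}$ denote the block diagonal sum, the Kronecker product and vertical stacking, and $\mathsf O$ is a zero matrix. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $\mathcal L^2$ and uniform norms on $\mathcal C=\mathcal C([-r,0];\mathbb R^\nu)$. Histories are $\chi_t(\tau)=\chi(t+\tau)$. An integral without limits is taken over $\tau\in[-r,0]$.

## II. Problem Formulation

Let $r>0$, $\chi=\mathrm{col}(x,u)$ and $\nu=n+p$. We consider the IDS

$$\begin{aligned}\dot x(t)&=Ax(t)+Bu(t-r)+D_1w(t),\\ z(t)&=C_1\chi(t)+C_2\chi(t-r)+\textstyle\int\widetilde C_3\chi_t+D_3w(t),\end{aligned}\tag{2}$$

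with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, $z(t)\in\mathbb R^m$ and $w\in\mathcal L^2([t_0,\infty);\mathbb R^q)$.

### A. Kernels and Parameterized LDSFs

*Assumption 1:* The function $f\in C^1([-r,0];\mathbb R^d)$ satisfies

$$f'=Mf\ \text{ for some }M\in\mathbb R^{d\times d},\qquad \mathfrak F:=\textstyle\int ff^\top\succ0.\tag{3}$$

Moreover, $\widetilde C_3(\tau)=C_3F(\tau)$ for some $C_3\in\mathbb R^{m\times d\nu}$, where $F(\tau)=(\mathfrak F^{-1/2}f(\tau))\otimes I_\nu$.

In [4], the span of $f$ must also contain the kernel of a predictor controller. We do not need that requirement.

The LDSF, including the disturbance acting on it, is

$$\dot u(t)=K_1\chi(t)+K_2\chi(t-r)+K_3\xi(t)+D_2w(t),\qquad \xi(t):=\textstyle\int F\chi_t.\tag{4}$$

### B. Expression of the Closed-Loop System

With $\vartheta(t)=\mathrm{col}(\chi(t),\chi(t-r),\xi(t),w(t))$, equations (2) and (4) become

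$$\dot\chi(t)=\Pi\vartheta(t),\qquad z(t)=\Sigma\vartheta(t),\qquad\chi_{t_0}=\phi\in\mathcal C,\tag{5}$$

where $\Sigma=\begin{bmatrix}C_1&C_2&C_3&D_3\end{bmatrix}$ and

$$\Pi=\begin{bmatrix}[A\ \ \mathsf O_{n,p}]&[\mathsf O_n\ \ B]&\mathsf O_{n,d\nu}&D_1\\K_1&K_2&K_3&D_2\end{bmatrix}.$$

As in [4], solutions are understood in the Carathéodory sense [13, Sec. 2.6]. Thus $\chi$ is continuous on $[t_0-r,\infty)$, locally absolutely continuous on $[t_0,\infty)$, and satisfies (5) for almost all $t\ge t_0$.

## III. Dissipative Dynamical State Feedback

We use the differential form of Willems' notion of dissipativity [14] adopted in [4].

*Definition 1:* CLS (5) is *dissipative* for a supply rate function (SRF) $\mathsf s$ if some continuous $\mathsf v:\mathcal C\to\mathbb R$ satisfies, along every solution,

$$\tfrac{\mathsf d}{\mathsf dt}\mathsf v(\chi_t)\le\mathsf s(z(t),w(t))\quad\text{for almost all }t\ge t_0.\tag{6}$$

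Its trivial solution is *exponentially stable* if there are $c,\alpha>0$ such that every solution with $w\equiv0$ satisfies $\|\chi(t)\|\le c\,\mathrm e^{-\alpha(t-t_0)}\|\phi\|_\infty$ for $t\ge t_0$.

The SRF considered is

$$\mathsf s(z,w)=z^\top\widetilde J^\top J_1^{-1}\widetilde Jz+2z^\top J_2w+w^\top J_3w,\tag{7}$$

with $\mathbb S^m\ni J_1\prec0$, $\widetilde J\in\mathbb R^{m\times m}$, $J_2\in\mathbb R^{m\times q}$ and $J_3\in\mathbb S^q$. For $Y\in\mathbb S^\nu$ and $\phi\in\mathcal C$, we abbreviate

$$\mathcal P(Y)=\begin{bmatrix}P&Q\\Q^\top&R+I_d\otimes Y\end{bmatrix},\qquad E(\phi)=\|\phi(0)\|^2+\|\phi\|_2^2.\tag{8}$$

The following is [4, Th. 1], supplemented by the estimates (11). It is proved in Appendix B.

*Theorem 1:* Let Assumption 1 hold. Suppose that $P,S,U\in\mathbb S^\nu$, $Q\in\mathbb R^{\nu\times d\nu}$, $R\in\mathbb S^{d\nu}$, $K_1,K_2\in\mathbb R^{p\times\nu}$ and $K_3\in\mathbb R^{p\times d\nu}$ satisfy

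$$\mathcal P(S)\succ0,\qquad S\succ0,\qquad U\succ0,\qquad\Theta\prec0,\tag{9}$$

where

$$\begin{aligned}\Theta={}&\mathsf{Sy}\left(\begin{bmatrix}P&Q&\mathsf O\\\mathsf O&\mathsf O&\mathsf O\\Q^\top&R&\mathsf O\\\mathsf O&\mathsf O&-J_2^\top\\\mathsf O&\mathsf O&\widetilde J\end{bmatrix}\begin{bmatrix}\Pi&\mathsf O_{\nu,m}\\\mathbf F&\mathsf O_{d\nu,m}\\\Sigma&\mathsf O_m\end{bmatrix}\right)\\&+(S+rU)\oplus(-S)\oplus(-I_d\otimes U)\oplus(-J_3)\oplus J_1,\end{aligned}\tag{10a}$$

$$\mathbf F=\begin{bmatrix}F(0)&-F(-r)&-(\mathfrak F^{-1/2}M\mathfrak F^{1/2})\otimes I_\nu&\mathsf O_{d\nu,q}\end{bmatrix}.\tag{10b}$$

Then CLS (5) is dissipative for SRF (7), and its trivial solution is exponentially stable.

More precisely, let $a>0$ be the smallest eigenvalue of $\mathcal P(S)\oplus S\oplus U\oplus(-\Theta)$, and let $b$ be the largest eigenvalue of $\mathcal P(S+rU)\oplus(S+rU)$. There is a continuous functional $\mathsf v$ with $aE\le\mathsf v\le bE$ such that every solution satisfies

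$$\tfrac{\mathsf d}{\mathsf dt}\mathsf v(\chi_t)+\tfrac ab\,\mathsf v(\chi_t)\le\mathsf s(z(t),w(t))\quad\text{for almost all }t\ge t_0,\tag{11a}$$

and every solution with $w\equiv0$ satisfies

$$E(\chi_t)\le\tfrac ba\,\mathrm e^{-(a/b)(t-t_0)}E(\phi)\quad\text{for all }t\ge t_0.\tag{11b}$$

The number of scalar unknowns is $(0.5d^2+d+1.5)\nu^2+(0.5d+pd+2p+1.5)\nu$.

*Remark 1:* The matrix $\Theta$ is $\mathbf\Phi+\mathsf{Sy}(\mathbf P^\top[\mathbf\Pi\ \ \mathsf O])$ of [4], with its three symmetrized products collected into one. The supply rate blocks are those of the revised arXiv text [4, Eq. (17c)]. Another version, in its Eq. (15c), prints $J_1^{-1},I_m,J_2,J_3$ where (10a) has $J_1,\widetilde J,-J_2,-J_3$. Section IV shows that the dissipativity claim is false with those misprints. The misprinted matrix is, however, exactly (10a) for the SRF with data $(J_1^{-1},I_m,-J_2,-J_3)$ in place of $(J_1,\widetilde J,J_2,J_3)$. Theorem 1 thus covers it as well, giving exponential stability and dissipativity for that SRF.

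*Remark 2:* Inequality (11a) is known as exponential dissipativity [15]. The term $(a/b)\mathsf v$ is what makes a stability theorem unnecessary. It is available because $\Theta\prec0$ controls the present state and the projection of the history, while $U\succ0$ controls the remainder. Applying Bessel's inequality with weight $U$, as in [4], discards precisely this second contribution.

## IV. An Example on the Signs in the Synthesis Condition

Let $n=p=m=q=d=r=1$ and $f\equiv1$. Take $A=-2$ and $K_1=[0\ \ {-2}]$, and let all other matrices in (2) and (4) vanish. The CLS is then $\dot\chi=-2\chi$, $z=0$. With $J_1=-1$, $\widetilde J=1$ and $J_2=0$, the supply equals $J_3w^2$. Every functional is constant along $\chi\equiv0$, which is a solution for every $w$. Hence dissipativity requires $J_3\ge0$.

The choice $P=S=U=I_2$, $Q=R=\mathsf O_2$ gives $\mathcal P(S)=I_4$ and

$$\Theta=(-2I_2)\oplus(-I_2)\oplus(-I_2)\oplus(-J_3)\oplus(-1),$$

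which is negative definite exactly when $J_3>0$. The misprinted matrix has $+J_3$ in its fourth block. It is negative definite for $J_3=-1$, although the CLS is then not dissipative.

## V. Conclusion

The criterion of [4] follows from Pythagoras' identity, Leibniz' rule and the integration of one scalar differential inequality. Under the hypotheses of Theorem 1, the same argument gives the decay estimate (11b), whose constants can be read off any feasible point of (9).

## Appendix

### A. Integral Identity

To each $\phi\in\mathcal C$ we associate

$$\xi=\textstyle\int F\phi,\qquad\eta=\mathrm{col}(\phi(0),\xi),\qquad\rho=\phi-F^\top\xi.\tag{12}$$

*Lemma 1 (Pythagoras):* Under Assumption 1, for every $Y\in\mathbb S^\nu$,

$$\textstyle\int\phi^\top Y\phi=\xi^\top(I_d\otimes Y)\xi+\int\rho^\top Y\rho.\tag{13}$$

In particular, $E(\phi)=\|\eta\|^2+\|\rho\|_2^2$.

*Proof:* By (3), the entries $g_1,\dots,g_d$ of $\mathfrak F^{-1/2}f$ are orthonormal. The blocks of $\xi$ are $\xi_i=\int g_i\phi$, so $\phi=\sum_ig_i\xi_i+\rho$ with $\int g_i\rho=0$ for each $i$. When $\int\phi^\top Y\phi$ is expanded, all cross terms vanish, which leaves (13). The last assertion is the case $Y=I_\nu$. ■

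### B. Proof of Theorem 1

We use the KF of [4], which is a continuous quadratic form on $\mathcal C$:

$$\mathsf v(\phi)=\eta^\top\mathcal P(\mathsf O)\eta+\textstyle\int\phi^\top W\phi,\qquad W(\tau)=S+(\tau+r)U.\tag{14}$$

If $W$ is replaced by a constant $Y$, then (13) turns (14) into $\eta^\top\mathcal P(Y)\eta+\int\rho^\top Y\rho$. Since $S\preceq W(\tau)\preceq S+rU$, the definitions of $a$ and $b$ give

$$aE(\phi)\le\mathsf v(\phi)\le bE(\phi).\tag{15}$$

Now fix a solution, and let $\xi,\eta,\rho$ be the quantities (12) for $\chi_t$. The two integrals in $\mathsf v(\chi_t)$ are

$$\int_{t-r}^tF(\sigma-t)\chi(\sigma)\,\mathsf d\sigma\quad\text{and}\quad\int_{t-r}^t\chi^\top(\sigma)W(\sigma-t)\chi(\sigma)\,\mathsf d\sigma.$$

They are $C^1$ in $t$ because $\chi$ is continuous, so $t\mapsto\mathsf v(\chi_t)$ is locally absolutely continuous. We have $F'=\big((\mathfrak F^{-1/2}M\mathfrak F^{1/2})\otimes I_\nu\big)F$ and $W'=U$. Leibniz' rule therefore gives $\dot\xi=\mathbf F\vartheta$ and, almost everywhere,

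$$\tfrac{\mathsf d}{\mathsf dt}\mathsf v(\chi_t)=L-\textstyle\int\chi_t^\top U\chi_t,\tag{16}$$

where

$$L=2\eta^\top\mathcal P(\mathsf O)\begin{bmatrix}\Pi\\\mathbf F\end{bmatrix}\vartheta+\chi^\top(t)(S+rU)\chi(t)-\chi^\top(t-r)S\chi(t-r).$$

Put $y=-J_1^{-1}\widetilde Jz$ and $\zeta=\mathrm{col}(\vartheta,y)$. Multiplying out (10a) gives

$$\zeta^\top\Theta\zeta=L-\xi^\top(I_d\otimes U)\xi+\big[y^\top J_1y+2y^\top\widetilde Jz-2z^\top J_2w-w^\top J_3w\big].\tag{17}$$

By the choice of $y$, the bracket equals $-\mathsf s(z,w)$. Subtracting (17) from (16) and using (13) with $Y=U$, we obtain the identity

$$\boxed{\ \tfrac{\mathsf d}{\mathsf dt}\mathsf v(\chi_t)-\mathsf s(z,w)=\zeta^\top\Theta\zeta-\textstyle\int\rho^\top U\rho.\ }\tag{18}$$

Since $\eta$ is a subvector of $\zeta$, the right-hand side is at most

$$-a\big(\|\eta\|^2+\|\rho\|_2^2\big)=-aE(\chi_t)\le-\tfrac ab\,\mathsf v(\chi_t).$$

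This proves (11a), and (6) follows because $\mathsf v\ge0$.

If $w\equiv0$, then $\mathsf s\le0$ because $J_1\prec0$. By (11a), the locally absolutely continuous function $\mathrm e^{(a/b)t}\mathsf v(\chi_t)$ is nonincreasing, and (15) yields (11b). Exponential stability follows from $\|\chi(t)\|^2\le E(\chi_t)$ and $E(\phi)\le(1+r)\|\phi\|_\infty^2$.

Finally, $(P,S,U)$, $Q$, $R$ and $(K_1,K_2,K_3)$ have $\tfrac32\nu(\nu+1)$, $d\nu^2$, $\tfrac12d\nu(d\nu+1)$ and $(d+2)p\nu$ free entries, respectively. Their sum is the stated count. ■
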